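# A Direct Proof of the Representation Theorem for Big-Stepped Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois and Fargier stated that a confidence relation on a finite set of states is induced by a big-stepped probability exactly when it is a preadditive weak order compatible with orders of magnitude. This note proves the result by one short induction, with ties and null states allowed. Each non-null state is given one unit more than the total weight of the states below it. A comparison of events is then either settled by one state or reduced to a smaller comparison. The leximax ordering plays no part in the argument and is recovered as a consequence.

## 1 Introduction

De Finetti's axioms for comparative probability do not guarantee a numerical representation, even on five states (Kraft et al., 1959). In general one needs further cancellation conditions, whose sufficiency rests on a linear separation argument (Scott, 1964). Work on nonmonotonic reasoning drew attention to a better behaved class, in which a state outweighs all less plausible states taken together (Snow, 1999; Benferhat et al., 1999). Dubois and Fargier (2004, Theorem 6) characterized these big-stepped probabilities, ties included, by adding a single axiom, COM, to those of de Finetti. This is the main result of their paper, which contains no proofs.

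The established link between such axioms and numbers is the leximax ordering, which compares sets by counting their elements level by level. It appears in the ranking of opportunity sets (Bossert et al., 1994), and Theorem 2 of Dubois and Fargier identifies it with the big-stepped orderings. The closest work with proofs that we know of is by Dubois, Fargier and Bonnefon (2008), who axiomatize a levelwise counting rule for positive and negative arguments and give it an additive encoding.

A proof by way of leximax has three tasks:

1. show that events with equal counts at every level are tied;
2. show that the highest level with unequal counts decides the other comparisons;
3. show that suitable numerical weights order the count vectors lexicographically.

The proof below replaces all three by one induction, about as long as the first task alone. It needs no levels, count vectors or estimates of sums, and it treats null states and ties in the same step. Our claim of simplicity refers to this route. We do not reprove the wider bipolar theorem, nor compare with its proof line by line.

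The ingredients are not new. Exchanging equally likely parts of an event is a classical use of de Finetti's axiom (see Savage, 1954). Dubois and Fargier (2004, Section 3.2) describe informally how tied states cancel in pairs. Our weights are the place values of mixed-radix notation, a folklore way of encoding priorities. The saving comes from cancelling in the relation and in the weights simultaneously.

Section 2 fixes the setting and Section 3 defines the weights. Section 4.1 proves the theorem. The rest of Section 4 gives consequences and discusses the formulation.

## 2 The Ordinal Setting

### 2.1 Confidence Relations and Preadditivity

The set $S$ of states is finite, and events are subsets of $S$. A relation $\succeq$ on events has strict part $\succ$ and symmetric part $\sim$. In comparisons we write $s$ for $\{s\}$.

**Definition 1** *A confidence relation is a reflexive relation $\succeq$ on $2^S$ with transitive strict part, such that $S\succ\emptyset$ and $S\succeq A\succeq\emptyset$ for all $A$, and which is monotonic: $A\succeq B$ remains true when $A$ grows or $B$ shrinks. It is a weak order if it is complete and transitive. It is preadditive if it satisfies*

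**ADD**: *if $C\cap(A\cup B)=\emptyset$, then $A\succeq B\iff A\cup C\succeq B\cup C$.*

A state $s$ is *null* if $s\sim\emptyset$. The restriction of $\succeq$ to the singletons and $\emptyset$ is its *basic relation*.

### 2.2 Orders of Magnitude

**Definition 2** *Suppose the basic relation is a weak order. Write $A\rhd B$ if some $s\in A$, called a witness, satisfies $s\succ\emptyset$ and $s\succ t$ for all $t\in B$. Compatibility with orders of magnitude is the axiom*

**COM**: $A\rhd B\implies A\succ B$.

For $B\neq\emptyset$, this is the lifting that Dubois and Fargier take from Halpern (1997), in which each state of $B$ lies strictly below some state of $A$. Indeed, a most plausible state of $A$ then serves as a witness. For $B=\emptyset$, it follows their requirement that $s\rhd\emptyset$ hold just when $s\succ\emptyset$.

## 3 Big-Stepped Probabilities and Integer Weights

**Definition 3** *A probability $P$ with distribution $p$ is big-stepped if, whenever $p(s)>0$,*
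$$p(s)>\sum_{t:\ p(t)<p(s)}p(t).$$

Imposing the inequality at every state gives the special case without null states, which is covered as well.

Let $\succeq$ be a confidence relation whose basic relation is a weak order. Working upwards from the least plausible states, define
$$
w(s)=\begin{cases}0&\text{if $s$ is null,}\\[2pt] 1+\displaystyle\sum_{t:\ s\succ t}w(t)&\text{otherwise,}\end{cases}
\qquad\qquad w(A)=\sum_{s\in A}w(s).
$$
For instance, $a\sim b\succ c\sim d\succ e\sim\emptyset$ gives the weights $3,3,1,1,0$. Two properties can be read off the definition.

- **(W1)** *Null states weigh $0$, and tied states have equal weights.* Tied states are both null or both non-null, and they have the same states below them.
- **(W2)** *If $A\rhd B$, then $w(A)>w(B)$.* A witness $s$ gives $w(A)\ge w(s)\ge 1+w(B)$.

## 4 Characterizing Big-Stepped Probabilities

### 4.1 The Representation Theorem

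**Theorem 1 (Dubois and Fargier, 2004, Theorem 6)** *For a confidence relation $\succeq$ on the subsets of a finite set $S$, these statements are equivalent:*

*(i) some big-stepped probability $P$ satisfies $A\succeq B\iff P(A)\ge P(B)$ for all $A,B$;*

*(ii) $\succeq$ is a weak order satisfying ADD and COM.*

**Proof.** Assume (i). Any probability induces a weak order satisfying ADD. If $s$ witnesses $A\rhd B$, then $p(s)>0$ and $p(t)<p(s)$ for all $t\in B$. Hence $P(A)\ge p(s)>P(B)$, which proves COM.

Assume (ii). Let $c(A,B)$ be $1$, $0$ or $-1$ according as $A\succ B$, $A\sim B$ or $B\succ A$. We show by induction on $|A\cup B|$ that
$$c(A,B)=\operatorname{sgn}\bigl(w(A)-w(B)\bigr).\tag{$*$}$$
By ADD, deleting $A\cap B$ from both events changes neither side, so let $A$ and $B$ be disjoint. If both are empty, $(*)$ is trivial. Otherwise take a most plausible state $s$ of $A\cup B$. By symmetry we may suppose that $s\in A$.

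If $A\rhd B$, both sides of $(*)$ equal $1$, by COM and (W2).

If not, $s$ is not a witness. Since $s\succeq\emptyset$ and $s\succeq t$ for all $t\in B$, we have $s\sim Y$ for some $Y\subseteq B$ that is empty or a singleton. Put $A'=A\setminus\{s\}$, which is disjoint from $\{s\}\cup B$. Then $A\sim A'\cup Y$ by ADD. Transitivity and a second use of ADD give
$$c(A,B)=c(A'\cup Y,\,B)=c(A',\,B\setminus Y).$$
The last pair has a smaller union than $(A,B)$. It has the same difference of weights, because $w(s)=w(Y)$ by (W1). The induction hypothesis therefore gives $(*)$.

Since $S\succ\emptyset$, we have $w(S)>0$ by $(*)$, and $P=w/w(S)$ represents $\succeq$. If $w(s)>0$, the states lighter than $s$ are by $(*)$ those strictly below $s$, and their total weight is $w(s)-1$. So $P$ is big-stepped. ∎

### 4.2 Consequences of the Argument

Call a class of tied non-null states a *level*.

**Proposition 1** *Let $\succeq$ satisfy the conditions of Theorem 1.*

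*(a) It is the leximax ordering: events are compared lexicographically by their numbers of states in each level, starting from the top.*

*(b) The weight $w(A)$ is the number of indifference classes of events strictly below $A$.*

**Proof.** (a) The induction uses only the additivity of $w$, (W1) and (W2). It thus applies to any such function with values in a totally ordered abelian group. The vector of level counts, ordered lexicographically, is additive and satisfies (W1). It satisfies (W2) because $B$ has no state at or above the level of a witness.

(b) Given an event of positive weight, remove one of its least plausible non-null states, $s$, and add all states strictly below $s$. Those already present were null, so the weight drops by exactly $1$. Hence each integer from $0$ to $w(S)$ is the weight of an event. By $(*)$, these integers number the indifference classes in increasing order. ∎

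So the probability constructed above is the ordinal rank of an event, normalized.

The proof also needs completeness only between states. Suppose that a transitive confidence relation compares any two states and satisfies ADD and COM. Allow $c$ a fourth value, "incomparable". Every step of the induction remains valid, and $(*)$ shows that this value never occurs.

### 4.3 On the Formulation of the Theorem

**The relation in COM.** Dubois and Fargier describe $\rhd$ both by the explicit lifting used above and as the strict part of the OM-relation consistent with the basic relation. They identify the two descriptions in their Theorem 3. We check the case at hand directly, so that neither reading of COM depends on that result.

An *OM-relation* is a confidence relation $\succeq_o$ satisfying:

- **NEG**: for pairwise disjoint $A,B,C$, if $A\succ_o B$ and $A\succ_o C$, then $A\succ_o B\cup C$;
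- **CLO**: if $A\sim_o B$ and $A\succeq_o C$, then $A\sim_o B\cup C$.

It is *consistent* with the basic relation of $\succeq$ if it agrees with $\succeq$ on the singletons and $\emptyset$.

**Proposition 2** *If the confidence relation $\succeq$ is a preadditive weak order, then a consistent OM-relation exists, and every such relation has strict part $\rhd$.*

**Proof.** Some state is non-null, since otherwise ADD and transitivity would give $S\sim\emptyset$. Comparing events by the largest weight of their states, taken as $0$ for $\emptyset$, then gives a consistent OM-relation.

Now let $\succeq_o$ be any such relation. Suppose $s$ witnesses $A\rhd B$. Start from $s\succ_o\emptyset$ and add the states of $B$ one at a time by NEG. This gives $s\succ_o B$, so $A\succ_o B$ by monotonicity.

Suppose instead that $A\rhd B$ fails. Let $Y$ be a most plausible singleton in $B$, or $\emptyset$ if $B$ is empty. Every $s\in A$ satisfies $Y\succeq s$, hence $Y\succeq_o s$. Start from $Y\sim_o Y$ and add the states of $A$ one at a time by CLO. This gives $Y\sim_o Y\cup A$, so $B\succeq_o A$ by monotonicity. ∎

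**Finiteness.** This assumption is implicit in the original statement and cannot be dropped. Take $S=\mathbb N$ and a nonprincipal ultrafilter $\mathcal U$, and set
$$A\succeq B\iff\{n:\ |A\cap[0,n]|\ge|B\cap[0,n]|\}\in\mathcal U .$$
This confidence relation is a preadditive weak order in which all states are tied and non-null. It satisfies COM, because $A\rhd B$ holds only when $B=\emptyset\ne A$. A representing probability would have to give the same positive mass to infinitely many states, which is impossible.

## 5 Conclusion

On a finite set, a comparative probability satisfying COM leaves two possibilities for a most plausible state in the union of two disjoint events. Either it decides the comparison, or it cancels against at most one state on the other side. The integer weights of Section 3 behave in the same way, and this suffices for the representation theorem. The same argument yields the leximax description and shows that the rank of an event is additive.
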